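# Exact Decoding on Shallow Label Hierarchies in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical multi-label classifier must turn $N$ real scores into the best set of $L$ labels that is closed under taking parents. The greedy method used by Bi & Kwok (2011) solves a relaxation of this problem, while exact dynamic programming takes $O(NL)$ time. Earlier hardness results use trees with long paths, although taxonomies and wavelet trees are shallow. We give a randomized exact algorithm for trees of any fixed depth $h$, with arbitrary real weights. It solves the problem for all $L$ at once in $\tilde O(N^{2-1/h})$ time. For $h\ge2$ and $L\le N^{1-1/h}$, it takes $\tilde O(NL^{1-1/(h-1)})$ time. The latter exponent is optimal at every depth if $(\max,+)$-convolution requires quadratic time. We also show that decoding all sizes on complete binary trees has exactly the same time exponent as $(\max,+)$-convolution. The main tool convolves $t$ arbitrary sequences of length $s$ in $\tilde O(ts^2)$ time, in place of $O(t^2s^2)$. The method extends to AND- and OR-constrained DAGs whose constraint graphs have bounded treedepth.

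## 1. Introduction

In gene function prediction, text categorization and image annotation, labels are often arranged in a hierarchy, and a label may be predicted only together with its parent. Bi & Kwok (2011) separate this task into a learning step, which gives each label $i$ a score $w_i\in\mathbb R$, and a decoding step. On a tree, the decoding problem is

$$
f(L)=\max\Big\{\sum_i w_i\psi_i:\ \psi\in\{0,1\}^N,\ \ \sum_i\psi_i=L,\ \ \psi_i\le\psi_{\mathrm{pa}(i)}\ \text{for all } i\Big\}. \tag{1}
$$

The root is always selected, and we count it in neither $N$ nor $L$. We call $f$ the *profile* of the tree. A precision-recall curve uses the whole profile. In signal processing, (1) is known as tree sparsity or tree projection, and it is the central step of model-based compressed sensing with wavelets (Baraniuk et al., 2010).

Algorithms for (1) are of two kinds: *approximate* and *exact*. The condensing algorithm of Baraniuk & Jones (1994), which Bi & Kwok adopt, solves the linear relaxation in $O(N\log N)$ time. Its answer is fractional whenever the budget runs out inside a condensed group of labels. Nearly linear approximation algorithms were given by Hegde et al. (2014) and Backurs et al. (2017).

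The exact algorithms are dynamic programs that take $O(NL)$ time (Johnson & Niemi, 1983; Cartis & Thompson, 2013). A reduction to $(\max,+)$-convolution (Cygan et al., 2019) saves a subpolynomial factor through the work of Bremner et al. (2014) and Williams (2018). It saves a polynomial factor when the weights are small integers (Chan & Lewenstein, 2015). Conversely, Backurs et al. (2017) showed that a truly subquadratic algorithm for all trees would give one for $(\max,+)$-convolution.

However, their hard instances consist of long paths. The FunCat hierarchy used by Bi & Kwok has depth 5, and a wavelet tree has logarithmic depth. To our knowledge, neither a polynomial saving from bounded depth nor a hardness result for balanced trees was known for general weights.

In this paper, we prove both, with exponents that match at every fixed depth when the multi-label is sparse. Table 1 summarizes the results.

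*Table 1.* Time for exact decoding, up to factors $N^{o(1)}$. The last column assumes that $(\max,+)$-convolution requires quadratic time.

| hierarchy | dynamic programming | this paper | lower bound |
|---|---|---|---|
| depth $h$, $L\le N^{1-1/h}$ | $NL$ | $NL^{1-1/(h-1)}$ | same exponent of $L$ |
| depth $h$, all $L$ | $N^2$ | $N^{2-1/h}$ | $N^{2-2/h}$ |
| complete binary, all $L$ | $N^2$ | – | $N^2$ |

Section 2 reviews $(\max,+)$-convolution. The algorithms appear in Section 3 and the lower bounds in Section 4, and Section 5 concludes. All proofs are in the appendix.

## 2. Max-Plus Convolution

A *table of length $\ell$* is a function $a:\{0,\dots,\ell\}\to\mathbb R$. The convolution of two tables is

$$(a\oplus b)(k)=\max_{i+j=k}\ a(i)+b(j).$$

This operation is associative and commutative, and lengths add. The *witness* of the entry $k$ is the smallest index $i$ that attains the maximum.

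The profile of a forest is the convolution of the profiles of its trees. In a shallow hierarchy, some nodes must have many children. We therefore need to convolve a large number $t$ of tables of length at most $s$. This is the multiple-choice knapsack problem for all capacities, and the direct method takes $O(t^2s^2)$ time.

For ordinary knapsack items, a faster method groups items of equal size into concave tables and applies matrix searching (Aggarwal et al., 1987; Kellerer & Pferschy, 2004; Axiotis & Tzamos, 2019). Profiles of subtrees are not concave, so this grouping is unavailable.

Our algorithms add and compare real weights at unit cost. The notation $\tilde O$ hides a fixed power of the logarithm of the input size.

## 3. Proposed Method

We first speed up the convolution of many short tables. We then organize the decoding so that this operation does most of the work.

### 3.1. Convolving Many Short Tables

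Let $f_1,\dots,f_t$ have lengths between $1$ and $s$, and total length $n$. Let $a$ be any further table. For a set $S$ of indices, write $f_S=\bigoplus_{c\in S}f_c$.

Suppose that we delete half of the $f_c$ from an optimal solution. What remains is optimal for the smaller problem. Moreover, if the half is chosen at random, what remains determines the total size of the deleted part to within $O(s\log n)$. Each optimum of the smaller problem therefore has few extensions that need to be tried.

Extending optimal solutions of smaller problems is related to the *witness propagation* of Deng et al. (2023), which Jin (2024) developed for 0-1 knapsack. Those algorithms rely on bounds on the supports of solutions. Algorithm 1 instead limits the extensions by random halving, and assumes nothing about the tables.

---

**Algorithm 1** Computing $a\oplus f_1\oplus\dots\oplus f_t$.

1. Give every entry of every $f_c$ a second coordinate, drawn independently and uniformly from $\{1,\dots,(2n)^4\}$. Entries of $a$ get second coordinate $0$. Add pairs coordinatewise and compare them lexicographically.
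2. Order the indices at random. Recursively split each set $S$ with $|S|\ge2$ into its first $\lceil|S|/2\rceil$ indices $A$ and the remaining indices $B$.
3. For each such $S$, from the bottom up:
   - Compute $f_S=f_B\oplus f_A$ by Extend$(f_B,A)$.
   - Let $p_S(j)$ be $j$ minus the witness of $j$, so that $f_S(j)=f_A(p_S(j))+f_B(j-p_S(j))$.
   - Store the lists $E_S(p)=\{j:p_S(j)=p\}$.
4. Return the first coordinates of Extend$(a,\{1,\dots,t\})$.

**Extend$(g,S)$** returns $g\oplus f_S$ and its witnesses.

1. If $|S|=1$, try all pairs of indices and return.
2. Call Extend$(g,A)$, where $A$ is the first half of $S$.
3. For each entry $k'$ of $g\oplus f_A$, with witness $i$, and each $j\in E_S(k'-i)$, offer the value $g(i)+f_S(j)$ to the entry $i+j$.
4. Keep the best offer to each entry, preferring the smallest $i$ in a tie.

---

**Theorem 1.** *Algorithm 1 is always correct. If $a$ has length $\ell$, its expected running time is $O\big((\ell+n)\,s\log^3(2n)\big)$.*

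In particular, multiple-choice knapsack with $t$ classes and item sizes at most $s$ can be solved for all capacities in expected time $\tilde O(ts^2)$.

### 3.2. Decoding on Tree Hierarchies

The following structure lets us treat trees and DAGs together. It is a form of the AND/OR search tree (Dechter & Mateescu, 2007).

**Definition 3.1** (Choice forest). *A choice forest of depth $0$ is empty. A choice forest of depth at most $h$ is a finite collection of components. A component has two branches $b\in\{0,1\}$, each with a weight $w_b$ and a choice forest $F_b$ of depth at most $h-1$.*

A *solution* picks one branch of every component and, recursively, a solution of the forest in that branch. Its weight is the total weight of the branches picked. Its size is the number of $1$-branches picked. The *profile* gives the largest weight at each attainable size.

By induction, the attainable sizes form an interval starting at $0$, so the profile is a table. The *volume* of a forest or component is the number of components it contains at all levels, where a component counts itself. The volume bounds the length of the profile.

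A tree with $h$ levels below the root is a choice forest of depth $h$ and volume $N$. For label $i$, the $0$-branch is empty and has weight $0$. The $1$-branch has weight $w_i$ and contains the children of $i$.

For a component $C$, distributivity gives

$$
(a\oplus f_C)(k)=\max\big\{w_0+(a\oplus f_{F_0})(k),\ \ w_1+(a\oplus f_{F_1})(k-1)\big\}, \tag{2}
$$

where undefined terms are omitted. As in Johnson & Niemi (1983), we can thus pass a running table through a component without computing that component's own profile. Algorithm 2 does this for the few large components and uses Algorithm 1 for the rest.

---

**Algorithm 2** Computing entries $0,\dots,\ell$ of $a\oplus f_F$, where $F$ has depth at most $h$ and volume $n$.

Set $u=\min\{\ell,n\}$ and $s_i=u^{1-i/h}$. Return Apply$(a,F,1)$. Discard entries beyond $\ell$ after every update.

**Apply$(a,F',i)$**

1. Call a component of $F'$ *small* if its volume is at most $s_i$, and *large* otherwise.
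2. Compute the profiles of the small components by ordinary dynamic programming.
3. Replace $a$ by its convolution with these profiles, using Algorithm 1.
4. For each large component in turn, compute Apply$(a,F_0,i+1)$ and Apply$(a,F_1,i+1)$, and update $a$ by (2).
5. Return $a$.

---

**Proposition 1.** *For $\ell,n\ge1$, Algorithm 2 is always correct and takes expected time $\tilde O\big(h(\ell+n)\min\{\ell,n\}^{1-1/h}\big)$.*

When $L$ is small, one more level can be saved. We distribute the top-level components among random groups, as in Bringmann (2017) and Cygan et al. (2019). An optimal solution takes few labels from each group, so the profiles of the groups can be truncated.

**Theorem 2.** *Consider a tree with $N$ labels, or a choice forest of volume $N$, of depth at most $h$. Let $1\le L\le N$. The profile at all sizes up to $L$ can be computed*

*(a) without error, in expected time $\tilde O(hNL^{1-1/h})$;*

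*(b) for $h\ge2$, with error probability at most $1/N$, in expected time*

$$\tilde O\big(hNL^{1-1/(h-1)}+hLN^{1-1/h}\big).$$

The first term in (b) dominates when $L\le N^{1-1/h}$. An optimal multi-label of any of these sizes is recovered by following the stored witnesses and branch choices.

### 3.3. Decoding on DAG Hierarchies

Bi & Kwok consider two rules on a DAG. Under the AND rule, a selected label needs all of its parents. Under the OR rule, it needs at least one.

Small depth alone no longer helps. Make the vertices of a graph labels of weight $0$, and make each edge a common child of its endpoints, of weight $1$. AND-decoding with $L=k+\binom k2$ then detects a $k$-clique, as in the standard hardness proof for partially ordered knapsack.

Greedy condensing can also miss the optimum of the relaxation, contrary to Theorem 1 of Bi & Kwok. Take the paths $\text{root}\to a\to b\to x$ and $\text{root}\to c\to x$, with $(w_a,w_b,w_c,w_x)=(0,8,7,10)$. Their Algorithm 3 merges $x$ with $c$, then $b$, then $a$. With a budget of one label besides the root, it obtains $25/4$, while selecting $c$ obtains $7$.

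We therefore measure depth through the constraints.

**Definition 3.2** (Elimination forest). *An elimination forest is a rooted forest on the non-root labels in which the labels of each constraint lie on one root-to-leaf path. An AND constraint involves a label and one parent. An OR constraint involves a label and all of its parents.*

The least possible number of levels is the *treedepth* of the graph that joins labels sharing a constraint. When the treedepth is bounded, an optimal forest can be found in linear time (Reidl et al., 2014).

**Theorem 3.** *Given an elimination forest with $h$ levels, the optimal weights at all sizes up to $L$ can be computed under either rule in expected time $\tilde O(h2^hNL^{1-1/h})$.*

The proof applies to any sum of terms in Boolean variables under one cardinality constraint. For example, weighted minimum bisection takes $\tilde O(N^{2-1/h})$ time on graphs of fixed treedepth $h$. On unrestricted weighted trees, a truly subquadratic bisection algorithm would give one for $(\max,+)$-convolution (Eiben et al., 2021).

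## 4. Lower Bounds

### 4.1. Setup

Let $\mu\in[1,2]$ be the infimum of the exponents $\gamma$ such that two integer tables with $m$ entries can be convolved in randomized time $\tilde O(m^\gamma)$. In this section, running times may contain factors polylogarithmic in the largest weight. The convolution conjecture states that $\mu=2$ (Cygan et al., 2019). Our reduction is unconditional, so we state its consequences in terms of $\mu$.

A path stores a table in its prefix sums. To avoid long paths, we store the table at the leaves of a trie and let the digits of the budget $L$ steer the solution through it.

**Theorem 4.** *Fix $d\ge1$. Let $a_1,a_2,a_3$ be integer tables with $m\ge2$ entries of magnitude at most $W$, where $W\ge1$. In time $O(m^{1+1/d})$, one can build a tree with $N=O(m^{1+1/d})$ labels and integer weights of magnitude $Wm^{O(1)}$ that has the following property. Each entry of $a_1\oplus a_2\oplus a_3$ can be read in constant time from at most $3^{d-1}$ values $f(L)$, all with $L=O(m)$. The tree can be chosen to be either*

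*(a) of depth $h=d+1$, with all these $L$ at most $N^{1-1/h}$; or*

*(b) a complete binary tree.*

### 4.2. Results on Trees of Fixed Depth

**Corollary 1.** *Fix $h\ge2$, $\alpha\ge0$ and $\beta\ge1$, and consider trees of depth $h$.*

*(a) If $f(0),\dots,f(L)$ can be computed in time $\tilde O(NL^\alpha)$ whenever $L\le N^{1-1/h}$, then $\alpha\ge\mu-1-\frac1{h-1}$.*

*(b) If the whole profile can be computed in time $\tilde O(N^\beta)$, then $\beta\ge\mu(1-\frac1h)$.*

*If $\mu=2$, both bounds also hold for algorithms that compute only one requested value $f(L)$.*

Thus, under the conjecture, the exponent $1-1/(h-1)$ of Theorem 2(b) cannot be lowered for any $h$.

### 4.3. Results on Complete Binary Trees

**Corollary 2.** *The infimum of the time exponents for computing the whole profile of a complete binary tree equals $\mu$. If $\mu=2$, then even one requested value $f(L)$ cannot be computed in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

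Adding a constant to all weights does not change the optimal set of a given size. The result therefore also holds for nonnegative weights, as in wavelet tree projection.

## 5. Conclusion

Exact decoding is truly subquadratic on every tree hierarchy of fixed depth, and on DAG hierarchies whose constraint graphs have bounded treedepth. The saving comes from a convolution algorithm whose cost is nearly linear in the number of tables. Under the convolution conjecture, its exponent is optimal for sparse multi-labels, and no polynomial saving is possible on wavelet trees. For unrestricted $L$, a gap remains between $N^{2-2/h}$ and $N^{2-1/h}$. Our bounds are asymptotic, and we have not measured practical running times.

## A. Proofs

### A.1. Proof of Theorem 1

Throughout this proof, values are the pairs introduced in step 1. A lexicographic maximum also maximizes the first coordinate, so it suffices to solve the perturbed problem.

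**Lemma 1.** *Suppose that the tables and lists for $S$ and its descendants in the splitting tree are correct. Then Extend$(g,S)$ returns $g\oplus f_S$ and its witnesses, for every table $g$.*

*Proof.* We use induction on $|S|$. The case $|S|=1$ is immediate. Every offer comes from a valid pair of indices, so it suffices to show that each entry receives the offer of its witness.

Fix an entry $k$ with witness $i$. Put $j=k-i$, $p=p_S(j)$ and $k'=i+p$. Let $i'$ be the witness of $(g\oplus f_A)(k')$. Since $k-i'=(k'-i')+(j-p)$,

$$
\begin{aligned}
g(i')+f_S(k-i')&\ge g(i')+f_A(k'-i')+f_B(j-p)\\
&\ge g(i)+f_A(p)+f_B(j-p)\\
&=(g\oplus f_S)(k).
\end{aligned}
$$

The left side cannot exceed the right side, so both inequalities are equalities. Thus $i'$ attains the maximum at $k$, which gives $i\le i'$. Also $i$ attains the maximum at $k'$, which gives $i'\le i$.

Hence $i'=i$. As $j\in E_S(k'-i)$, the required offer is made. ∎

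Applying Lemma 1 from the bottom up proves correctness. Let $\Lambda$ be the largest number of elements in any list $E_S(p)$.

**Lemma 2.** $\mathbb E\Lambda=O(s\log(2n))$.

*Proof.* We use the isolation lemma (Mulmuley et al., 1987). If $e$ elements receive independent uniform weights from $\{1,\dots,K\}$, then any fixed nonempty family of subsets has a unique heaviest member with probability at least $1-e/K$.

Fix an internal position in the splitting tree, and condition on the set $S$ at that position. An *allocation* of $j$ is a vector $(x_c)_{c\in S}$ of valid table indices with sum $j$. Its value is $\sum_c f_c(x_c)$.

An allocation is a subset of the at most $2n$ table entries. Apply the isolation lemma to the allocations of $j$ that are optimal in the first coordinate. There are at most $2n$ values of $j$. So, except with probability $(2n)^{-2}$, every $j$ has a unique optimal allocation $x(j)$.

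Condition also on second coordinates for which this holds. The vectors $x(j)$ are now fixed, while $A$ is still a uniformly random subset of $S$ of size $\lceil|S|/2\rceil$. Any optimal split of $j$ between $A$ and $B$ extends to an optimal allocation. Therefore

$$p_S(j)=\sum_{c\in A}x_c(j).$$

Suppose that $p_S(j)=p_S(j')$. Exchanging the $A$-parts of $x(j)$ and $x(j')$ gives allocations of $j$ and $j'$ with the same combined value as before. Both must be optimal. By uniqueness, $x(j)$ and $x(j')$ agree on all of $A$.

Let $q=\lceil4\log_2(2n)\rceil$. If $|j-j'|\ge qs$, then $x(j)$ and $x(j')$ differ in at least $q$ coordinates. The probability that all these coordinates lie in $B$ is at most $2^{-q}\le(2n)^{-4}$. A union bound over pairs shows that, except with probability $(2n)^{-2}$, every list of $S$ has at most $qs$ elements.

There are fewer than $n$ internal positions. Hence $\Lambda\le qs$ except with probability $1/(2n)$. Since always $\Lambda\le2n$, we obtain $\mathbb E\Lambda\le qs+1$. ∎

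A call to Extend whose output has length $\ell'$ has $O(\log(2n))$ recursive levels. Each level costs $O(\ell'(s+\Lambda))$.

In step 3, the output lengths on one level of the splitting tree sum to at most $n$, and there are $O(\log(2n))$ such levels. The final call has output length $\ell+n$. The total time is thus

$$O\big((\ell+n)(s+\Lambda)\log^2(2n)\big).$$

Taking expectations proves Theorem 1. ∎

### A.2. Proof of Proposition 1

Correctness follows from Theorem 1 and (2). Truncation is harmless because sizes are nonnegative. At level $h$, every component has volume $1=s_h$, so the recursion stops.

Ordinary dynamic programming takes $O(v^2)$ time on a component of volume $v$. Indeed, convolving the profiles of two disjoint parts costs at most a constant times the product of their volumes. Each pair of components is charged in this way at most once. The maxima over branches cost $O(v)$ each.

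Consider a call at level $i$ whose small components have total volume $v$. Steps 2 and 3 take expected time $\tilde O((\ell+v)s_i)$. We charge the $O(\ell)$ cost of (2) to the two calls that it combines.

Small components from different calls are disjoint, so the terms $vs_i$ sum to at most $ns_1$.

There are at most $2n/s_{i-1}$ calls at level $i$. For $i>1$, this holds because the large components at level $i-1$ are disjoint. For $i=1$, it holds because $s_0\le n$. Hence the terms $\ell s_i$ sum to at most

$$\sum_{i=1}^h\frac{2n}{s_{i-1}}\,\ell s_i=2hn\ell\,u^{-1/h}\le2h(\ell+n)\,u^{1-1/h}.$$

Since $ns_1=nu^{1-1/h}$, the claimed bound follows. ∎

### A.3. Proof of Theorem 2

For (a), use Proposition 1 with $\ell=L$ and the table $a=(0)$.

For (b), put $d=h-1$ and $\theta=\min\{L,N^{1-1/h}\}$. By (2) and Proposition 1, passing a table truncated at $\ell$ through one top-level component of volume $v$ costs

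$$\tilde O\big(h(\ell+v)\min\{\ell,v\}^{1-1/d}\big). \tag{3}$$

We keep a running table, initially $(0)$, truncated at $L$.

*Components with $v>\theta$.* Pass the running table through each of them.

If $v\ge L$, then (3) is $\tilde O(hvL^{1-1/d})$. If $\theta<v<L$, then $\theta=N^{d/h}$, and (3) is

$$\tilde O(hLv\,\theta^{-1/d})=\tilde O(hLvN^{-1/h}).$$

The volumes sum to at most $N$, so both cases fit the claimed bound.

*Components with $v\le\theta$.* For each power of two $s$ with $1\le s<2\theta$, take the components with $s/2<v\le s$. Assign them independently and uniformly to $\lceil L/s\rceil$ groups. Over all $s$, there are at most $4L$ groups.

Let $\lambda=\lceil3\log_2N\rceil+5$. Compute the profile of each nonempty group, truncated at $\lambda s$, by passing $(0)$ through its components one at a time. By (3), a component costs $\tilde O(hv^{2-1/d})$, which is $\tilde O(hvL^{1-1/d})$.

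For each $s$, convolve these truncated profiles with the running table by Algorithm 1. Their total length is at most $2\lambda L$. The cost is therefore $\tilde O(Ls)$, which is $\tilde O(LN^{1-1/h})$. There are $O(\log(2N))$ values of $s$.

*Error probability.* Every computed value is the weight of a solution of the stated size. Fix in advance one optimal solution for each attainable size $k\le L$. It suffices to show that no truncation excludes any of them.

Let $X$ be the size that one such solution takes from one group at scale $s$. Then $X/s$ is a sum of independent variables in $[0,1]$, with mean at most $1$. Since $2^y\le1+y$ on $[0,1]$, we have $\mathbb E\,2^{X/s}\le e$. Thus $\Pr(X>\lambda s)\le e\,2^{-\lambda}$.

There are at most $4L(L+1)\le8N^2$ pairs of a solution and a group. The error probability is at most $8eN^2\,2^{-\lambda}<1/N$. ∎

### A.4. Proof of Theorem 3

Replace each constraint by a term that equals $0$ when the constraint holds and $-1-2\sum_i|w_i|$ otherwise. Add these terms to $\sum_iw_i\psi_i$.

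A prefix of a topological order is consistent under both rules, so every size has a consistent multi-label. Any inconsistent assignment has a smaller penalized value than any consistent one. The optimum at each size is therefore unchanged.

Assign each term to its deepest label in the elimination forest. Create a component $(v,z)$ for each label $v$ and each assignment $z$ to the proper ancestors of $v$ in that forest. Its branch $b$ is defined as follows.

- The weight is the sum of the terms assigned to $v$, evaluated at $z$ and $\psi_v=b$.
- The forest consists of the components $(v',(z,b))$, where $v'$ ranges over the children of $v$ in the elimination forest.

Solutions of this choice forest correspond bijectively to assignments $\psi$, preserving size and value. The forest has depth $h$ and volume at most $2^{h-1}N$. The terms contain $O(hN)$ occurrences of variables, so it can be built in $O(h2^hN)$ time. Theorem 2(a) completes the proof. ∎

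### A.5. Proof of Theorem 4

Let $r=2^\rho\ge2$ be the smallest power of two with $r^d\ge m$. Shift the tables so that their entries are nonpositive, and pad them to $r^d$ entries with a sufficiently negative value. This changes the original entries of the convolution only by a known shift. After multiplying $W$ by a constant, we may assume that $m=r^d$ and that all entries lie in $[-W,0]$.

Identify an index with its vector of $d$ digits in base $r$. For $z\in\{0,\dots,3r-3\}^d$, define

$$V(z)=\max\{a_1(u^1)+a_2(u^2)+a_3(u^3):\ u^1+u^2+u^3=z\},$$

where the vectors are added without carries. Such a triple exists for every $z$.

Entry $k$ of the convolution is the largest $V(z)$ with $\sum_iz_ir^{d-i}=k$. There are at most $3^{d-1}$ such vectors: working from the last digit, each of $z_d,\dots,z_2$ is determined modulo $r$, and then $z_1$ is determined. It remains to read $V(z)$ from one value of the profile.

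**Items.** Set

$$R=60r,\qquad M=3W+1,\qquad Q=dRM,\qquad (K_1,K_2,K_3)=(15r,18r,24r).$$

For each type $\tau\in\{1,2,3\}$ and each digit string $(u_1,\dots,u_i)$ with $1\le i\le d$, create an *item* at level $i$. For $i>1$, its parent item has the same type and the string $(u_1,\dots,u_{i-1})$.

The item has *code* $y=K_\tau+u_i$ and consists of $yR^{d-i}$ labels, which form a connected subtree. Its *value* is $-My$ if $i<d$, and $-My+a_\tau(u)$ if $i=d$.

Every label of the item has weight $Q$, except for its top label. The weight of the top label is chosen so that the weights sum to the item's value. The top label is attached to a label of the parent item when $i>1$. We also allow *filler* labels of weight $-Q$, which have no item below them.

A consistent multi-label that meets an item contains its top label. Its weight within that item is therefore the item's value, minus $Q$ for each missing label. All these contributions are nonpositive.

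**Layout (a).** Make each item a star centered at its top label. Attach that label to the top label of the parent item, or to the root at level $1$. The depth is $d+1$.

The number of labels is at most

$$\sum_{i=1}^d3r^i\cdot25r\cdot R^{d-i}\le R^{d+1}.$$

Add fillers under the root until $N=R^{d+1}$. Define

$$L(z)=\sum_{i=1}^d(57r+z_i)R^{d-i},\qquad Y(z)=\sum_{i=1}^d(57r+z_i).$$

The numbers $57r+z_i$ are smaller than $R$, so they are the digits of $L(z)$ in base $R$. In particular, $L(z)<R^d=N^{1-1/h}$ and $Y(z)<dR$.

**Lemma 3.** $f(L(z))=-MY(z)+V(z)$.

*Proof.* Write $Y=Y(z)$. Given $u^1+u^2+u^3=z$, select in full the items of type $\tau$ that correspond to the prefixes of $u^\tau$. This multi-label is consistent, has size $L(z)$, and has weight $-MY+\sum_\tau a_\tau(u^\tau)$. Hence

$$f(L(z))\ge-MY+V(z)>-M(Y+1)\ge-Q. \tag{4}$$

Now take an optimal multi-label of size $L(z)$. By (4), it contains no filler and no incomplete item. Let $y_i$ be the sum of the codes of its items at level $i$. Its weight is at most $-M\sum_iy_i$, so (4) and the size constraint give

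$$\sum_iy_i\le Y,\qquad\sum_iy_iR^{d-i}=L(z).$$

We have $y_1<R$ because $L(z)<R^d$. If some later $y_i$ were at least $R$, repeated carrying would strictly decrease $\sum_iy_i$ and end at the base-$R$ expansion of $L(z)$. That expansion has digit sum $Y$, a contradiction. Therefore $y_i=57r+z_i$ for every $i$.

Every code lies in $[15r,25r)$, and $y_i$ lies in $[57r,60r)$. So exactly three items are selected at level $i$. Their constants $K_\tau$ sum to a multiple of $3r$, while their last digits sum to less than $3r$. Thus the constants sum to $57r$ and the digits sum to $z_i$.

The only way to write $57$ as a sum of three numbers from $\{15,18,24\}$ uses each number once. Each level therefore contains exactly one item of each type. By consistency, the selected items are the prefixes of three strings with $u^1+u^2+u^3=z$. The weight is at most $-MY+V(z)$. ∎

**Layout (b).** Start with a complete binary tree on $4r-1$ nodes, which we call the *root block*. Give its $4r-2$ non-root labels weight $Q$. It has $4r$ free child positions at depth $\rho+2$, and we place the top labels of the $3r$ first-level items there.

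Within an item, put a complete binary tree of $r-1$ labels to the left of the top label. Its $r$ free child positions receive the child items, if there are any. Put the item's remaining labels to the right of the top label, filled level by level. This is possible because every item has at least $15r$ labels.

The top label of a level-$i$ item has depth $i(\rho+1)+1$, and the item has fewer than $(64r)^{d-i+1}$ labels. All labels therefore have depth at most $(d+1)(\rho+6)$. Complete the binary tree to this depth with fillers. It then has fewer than $2(64r)^{d+1}$ nodes.

Subtract $Q(4r-2)$ from the objective. The root block now contributes $-Q$ for each missing label, just as an item of value $0$ does. The proof of Lemma 3 then forces the whole root block to be selected, and gives

$$f\big(L(z)+4r-2\big)=Q(4r-2)-MY(z)+V(z).$$

In both layouts, $N=O(r^{d+1})$, the sizes used are $O(r^d)$, and the weights have magnitude $O(QN)$. The construction takes $O(N)$ time. ∎

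### A.6. Proofs of Corollaries 1 and 2

Let $a_1,a_2$ have $m$ entries, shifted to lie in $[-W,0]$. Set $a_3(0)=0$ and $a_3(k)=-2W-1$ for $k>0$. The triple convolution then agrees with $a_1\oplus a_2$ wherever the latter is defined.

Use Theorem 4(a) with $d=h-1$. The algorithms in Corollary 1 would compute $a_1\oplus a_2$ in time $\tilde O(m^{1+1/d+\alpha})$ and $\tilde O(m^{\beta(1+1/d)})$, respectively. Both exponents must be at least $\mu$, which gives the two stated inequalities.

By Theorem 4(b), an algorithm with exponent $\beta$ on complete binary trees gives $\mu\le\beta(1+1/d)$ for every $d$. Hence $\mu\le\beta$. Conversely, the usual dynamic program performs one convolution at each node. For every $\varepsilon>0$, its time on a complete binary tree satisfies $T(N)\le2T(N/2)+\tilde O(N^{\mu+\varepsilon})$. Its exponent is therefore at most $\mu$.

For a single value of $L$, we use a result of Cygan et al. (2019). Suppose that one can decide, in time $\tilde O(m^{2-\varepsilon})$, whether three integer tables with $m$ entries satisfy $a_1(i)+a_2(j)\le c(i+j)$ whenever $i+j<m$. Then $\mu<2$.

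With $a_3(k)=-c(m-1-k)$, this condition is equivalent to

$$(a_1\oplus a_2\oplus a_3)(m-1)\le0.$$

By Theorem 4, it can be tested with at most $3^{d-1}$ requested values of $f$. On trees of depth $h=d+1$, an algorithm with $\alpha<1-1/d$ or $\beta<2-2/h$ would make this test truly subquadratic. So would an $O(N^{2-\varepsilon})$ algorithm on complete binary trees, once $d$ is large enough. Each of these contradicts $\mu=2$. ∎
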